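# Globally optimal selection schedules and the minimax cost of online active learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification of Gaussian data by a halfspace, when each sample may be either queried or predicted. For the Adatron rule in high dimension, Cui, Mignacco and Mori characterized the myopic query policies and searched numerically for better threshold schedules. We solve both of their control problems exactly, over all margin-based policies. Under a labeling budget, the unique optimum selects an intermediate band of margins. When mistakes cost $1$ and queries cost $\Delta$, the optimum is an inner-margin rule for $\Delta\le 1/2$ and an intermediate-margin rule for $\Delta>1/2$. We then remove every restriction on the learner. For $n$ samples in dimension $d$, the minimax cumulative cost is $(C_\star(\Delta)+o(1))\,d\ln(n/d)$ as $d$ and $n/d$ diverge at arbitrary relative rates. The constant is explicit and strictly smaller than that of any margin-based Adatron policy.

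## Introduction

A learner that pays for labels has two reasons to ask for one. The query prevents a possible mistake on the current sample, and it improves the predictions made afterwards. A good selection policy has to put a price on both effects.

Cui, Mignacco and Mori (2026), henceforth CMM, posed this question for the Adatron rule with $n\asymp d$ Gaussian samples. They considered the final error under a labeling budget, and the cumulative cost of mistakes and queries. For both objectives they derived the *myopic* policy, which ignores future rounds. For the second, they found that its cost grows as $d\ln(n/d)$ (their Result 4.1 and Remark 4.2). Their *horizon-optimized* schedules (Results 3.2 and 4.3) come from a non-convex numerical search among two-threshold rules, with no guarantee of global optimality. Three questions were thus left open: whether two thresholds suffice, what the optimal cost is, and how much is lost by committing to Adatron and to its margin.

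Our **main contributions** answer these questions.

- We solve the budget problem over all margin-based policies, including randomized and history-dependent ones. The optimum is unique, has two thresholds, and is determined by one scalar (Theorem 3.1).
- We solve the cumulative-cost problem for every horizon and every $\Delta>0$, whereas CMM treat $\Delta<1/2$ (Theorem 4.1). The myopic policy loses a constant factor, which diverges as $\Delta\uparrow1/2$ (Theorem 4.2).
- We determine the leading constant of the minimax cumulative cost over **all learners**, and with it the trade-off between mistakes and queries (Theorem 4.3 and Corollary 4.4). The stream may be arbitrarily long compared with $d$.

### Related works

**Stream-based active learning and selective sampling.** Query by committee (Seung, Opper and Sompolinsky, 1992; Freund et al., 1997) and active perceptrons (Dasgupta, Kalai and Monteleoni, 2005; Yan and Zhang, 2017) learn halfspaces from $\tilde O(d\ln(1/\varepsilon))$ labels. Hanneke and Yang (2021) and Réveillard et al. (2026) bound mistakes and queries jointly for more general classes. These results concern orders of growth. We know of no earlier determination of the minimax constant.

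**Optimal schedules for online learning.** The reduction to order parameters follows Saad and Solla (1995); see Goldt et al. (2019) for a rigorous treatment. Variational and control methods were applied to such equations by Kinouchi and Caticha (1992), Rattray and Saad (1997) and CMM. Our global certificates are instances of the classical verification argument of optimal control.

**Bayesian learning of halfspaces.** Haussler, Kearns and Schapire (1994) bounded mistakes by information gain, and information gain by counting cells. We use both ideas. A Gaussian law for the posterior vote appears in the replica calculations of Opper and Haussler (1991) and Seung et al. (1992). We prove a time-averaged version for adaptive queries. The proof adapts the pinning argument (Montanari, 2008; Coja-Oghlan et al., 2018). Its potential is the average diameter of the version space, used in active learning by Tosh and Dasgupta (2017).

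## 1 Problem setup

**Online active classification.** Samples $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,I_d/d)$, with labels $y_i=\operatorname{sign}\langle\beta,x_i\rangle$ for an unknown $\beta\neq0$. On seeing $x_i$, a *learner* either queries $y_i$ or predicts it without feedback. It may use $x_i$, all its earlier observations and private randomness.

**Cost metrics.** Let $\mathcal Q_k$ and $\mathcal M_k$ count the queries and the wrong predictions in the first $k$ rounds. The cumulative cost is $\mathcal R_n=(\mathcal M_n+\Delta\mathcal Q_n)/d$, with $\Delta>0$. The generalization error of a weight vector $w$ is $\angle(w,\beta)/\pi$.

**Margin-based policies.** The Adatron learner starts from an isotropic random vector and predicts the sign of the margin $\omega_i=\langle w_{i-1},x_i\rangle$. After a query on a misclassified sample it sets
$$w_i=w_{i-1}-\eta\,\omega_ix_i,\qquad \eta\in(0,2].$$
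Otherwise it keeps its weights. A *margin-based policy* queries with probability $p_i(\omega_i)$. We allow the function $p_i$ to depend on the whole past, and even on $\beta$. The optimal policies below will not need this freedom.

We write $G$ and $\Phi$ for the standard normal density and distribution function, and $U$ for the absolute value of a standard normal variable.

## 2 One-dimensional description of the training dynamics

CMM track the norm of the weights and their overlap with $\beta$. Once the margin is normalized, only the angle $\theta$ matters. Define
$$\alpha(\theta,u)=\Phi(-u\cot\theta),\qquad g(\theta,u)=\eta u\,G(u\cot\theta)-\frac{\eta^2}{2}u^2\cot\theta\;\Phi(-u\cot\theta).$$
At normalized margin $u$, $\alpha$ is the probability of a mistake and $g$ is the gain in angle from a query. We have $\mathbb E\,\alpha(\theta,U)=\theta/\pi$. For $\theta<\pi/2$,
$$g(\theta,u)=\tan\theta\;h_\eta(u\cot\theta),\qquad h_\eta(z)=\eta zG(z)-\frac{\eta^2}{2}z^2\Phi(-z).$$

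Let $T=n/d$. A *control* is a measurable function $p_t(u)\in[0,1]$ of $t\in[0,T]$ and $u\ge0$. Controls that agree almost everywhere are identified. Starting from $\theta_0=\pi/2$ and $Q_0=M_0=0$, a control drives
$$\dot\theta_t=-\mathbb E[p_t(U)g(\theta_t,U)],\qquad \dot Q_t=\mathbb E[p_t(U)],\qquad \dot M_t=\mathbb E[(1-p_t(U))\alpha(\theta_t,U)].\tag{1}$$
Its cost is $R_t=M_t+\Delta Q_t$.

A control *represents* a run of a margin-based policy if, for each $i$, its average over $t\in[(i-1)/d,i/d)$ equals $\frac12[p_i(\sqrt q\,u)+p_i(-\sqrt q\,u)]$, where $q=\|w_{i-1}\|^2/d$.

**Proposition 2.1 (Limiting dynamics).** *Fix $T$, and solve (1) with a control that represents the run. As $d\to\infty$, uniformly over margin-based policies,*
$$\max_{i\le n}\Big(|\angle(w_i,\beta)-\theta_{i/d}|+|\mathcal Q_i/d-Q_{i/d}|+|\mathcal M_i/d-M_{i/d}|\Big)\to0\quad\text{in probability.}$$

The proof is in App. A. Every run is represented by some control, and every deterministic control represents the policy formed by its block averages. Optimizing (1) therefore optimizes over all margin-based policies as $d\to\infty$. A feedback rule $p(\theta,u)$ is implemented by computing $\theta_t$ from (1) in advance.

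## 3 Minimizing the final error

Fix $T>0$ and a budget $Q_T\le\gamma T$, with $\gamma\in(0,1)$. For $\lambda>0$, define $\psi_\lambda(\theta)>0$ and $\vartheta_\lambda\in(0,\pi/2)$ by
$$\mathbb E\big(\psi_\lambda(\theta)\,g(\theta,U)-1\big)_+=\lambda,\qquad \int_{\vartheta_\lambda}^{\pi/2}\psi_\lambda(\theta)\,d\theta=(\gamma+\lambda)T.$$

**Theorem 3.1 (Optimal policy under a query budget).** *The least final error $\theta_T/\pi$ over all controls within the budget is*
$$\varepsilon^\star=\frac1\pi\max_{\lambda>0}\vartheta_\lambda.$$
*For some $\lambda$, the rule*
$$p_t(u)=\mathbb 1\big[\psi_\lambda(\theta_t)\,g(\theta_t,u)>1\big]\tag{2}$$
*spends exactly $\gamma T$. This rule is the unique optimal control. At every $t>0$ it selects a band $a_t<u<b_t$, with $0<a_t<b_t<\infty$.*

The proof is in App. B.1. It shows that the two-threshold ansatz of CMM loses nothing, and that no inner-margin schedule is optimal for any $\gamma<1$. Their myopic rule compares $g$ with a constant price. The optimal price $1/\psi_\lambda(\theta)$ moves with the angle, so that the expected surplus in the definition of $\psi_\lambda$ stays constant in time.

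## 4 Minimizing the cumulative cost

### 4.1 Globally optimal schedule

Let
$$\Lambda(\theta,\psi)=\mathbb E\min\{\alpha(\theta,U),\ \Delta-\psi g(\theta,U)\},\qquad \ell(\theta)=\Lambda(\theta,0).$$
Thus $\ell$ is the cost rate of the myopic rule $\mathbb 1[\alpha>\Delta]$. For $0<\vartheta<\theta\le\pi/2$, let $\Psi_\vartheta(\theta)$ be the unique positive solution of $\Lambda(\theta,\psi)=\ell(\vartheta)$. Put
$$\mathcal K(\vartheta)=T\ell(\vartheta)+\int_\vartheta^{\pi/2}\Psi_\vartheta(\theta)\,d\theta.$$

**Theorem 4.1 (Optimal policy for the cumulative cost).** *For all $T,\Delta>0$, the least cost over all controls is*
$$R^\star(T)=\min_{0<\vartheta\le\pi/2}\mathcal K(\vartheta).$$
*The optimal controls are exactly those obtained as follows. Choose a minimizer $\vartheta$, use*
$$p_t(u)=\mathbb 1\big[\alpha(\theta_t,u)+\Psi_\vartheta(\theta_t)\,g(\theta_t,u)>\Delta\big]\tag{3}$$
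*while $\theta_t>\vartheta$, and make no queries afterwards. For $t>0$ with $\theta_t>\vartheta$:*

1. *If $\Delta\le1/2$, (3) is an inner-margin rule $\mathbb 1[u<b_t]$.*
2. *If $\Delta>1/2$, (3) selects a band $a_t<u<b_t$ with $a_t>0$.*

*If $\Delta<1/2$, then $\vartheta$ is reached exactly at time $T$, and for $0<t<T$ the threshold $b_t$ strictly exceeds the myopic threshold at the same angle.*

The proof is in App. B.3. Item 1 proves the collapse onto inner margins that CMM observed numerically. Item 2 shows where the collapse ends.

### 4.2 Long horizons

For a bounded, integrable, positive function $h$ on $(0,\infty)$, set
$$F_h(c)=\int_0^\infty\min\{\Phi(-z),\ \Delta-c\,h(z)\}\,dz.$$
This function is concave, positive at $0$, and tends to $-\infty$. Let $C[h]$ be its unique positive zero. Minimizing pointwise in $z$ gives the equivalent formula
$$C[h]=\min_{S}\ \frac{\Delta|S|+\int_{S^c}\Phi(-z)\,dz}{\int_Sh(z)\,dz},\tag{4}$$
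over sets $S\subset(0,\infty)$ of finite positive measure. Up to ties and null sets, the minimizer is $\{z:\Phi(-z)+C[h]\,h(z)>\Delta\}$. Write $C_\eta=C[h_\eta]$.

**Theorem 4.2 (Optimal and myopic growth).** *For every $\Delta>0$,*
$$R^\star(T)=C_\eta\ln T+O(1)\qquad\text{as }T\to\infty.$$
*For $\Delta<1/2$, the myopic policy costs $C_\eta^\circ\ln T+O(1)$, where*
$$C_\eta^\circ=\frac{G(z^\circ)}{\int_0^{z^\circ}h_\eta}>C_\eta,\qquad \Phi(-z^\circ)=\Delta.$$
*As $\Delta\uparrow1/2$, $C_\eta$ stays bounded while $C_\eta^\circ\sim1/\big(\pi\eta(1/2-\Delta)^2\big)$.*

The proof is in App. B.4. For $\Delta\ge1/2$ the myopic policy never queries and costs $T/2$, while the optimal cost remains logarithmic.

### 4.3 Arbitrary learners

We now drop the Adatron rule, the restriction to margins, and the assumption $n\asymp d$. Let $\mathsf H(s)=-s\ln s-(1-s)\ln(1-s)$ and $h_\star(z)=\mathsf H(\Phi(z))$. Since $h_\star$ is decreasing, (4) becomes
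$$C_\star:=C[h_\star]=\min_{z>0}\ \frac{\Delta z+G(z)-z\Phi(-z)}{\int_0^z\mathsf H(\Phi(x))\,dx},$$
with a unique minimizer $z_\star$. Put $L=\ln(n/d)$ and $\xi=\min(d,L)^{-1/2}$.

The *version space* $K_i$ is the set of unit vectors consistent with the labels queried in the first $i$ rounds. Let $s_i$ be the fraction of $K_{i-1}$, for the uniform measure, that labels $x_i$ positively. The *vote learner* acts as follows.

- If $\min(s_i,1-s_i)>\Phi(-z_\star)$, it queries.
- Otherwise it queries with probability $4\xi s_i(1-s_i)$.
- When it does not query, it predicts the majority label.

**Theorem 4.3 (Minimax cumulative cost).** *Fix $\Delta>0$. As $\min(d,n/d)\to\infty$,*
$$\inf_{\text{learners}}\ \sup_\beta\ \mathbb E[\mathcal M_n+\Delta\mathcal Q_n]=(C_\star+o(1))\;d\ln\frac nd.$$
*The lower bound holds already for uniformly random $\beta$, and the vote learner attains the upper bound for every $\beta$. Moreover, $C_\star<C_\eta$ for every $\eta\in(0,2]$.*

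The proof is in App. C. In (4), the numerator is the cost paid per unit time and the denominator is the information gained, up to a common factor. Any good learner must gain $(1-o(1))\,dL$ nats, and no learner can gain more than $d(L+1)$. The work lies in showing that adaptive queries cannot shape the version space so as to obtain a better ratio. The lower bound covers, in particular, the second-order rules and two-layer networks discussed by CMM.

**Corollary 4.4 (Mistakes against queries).** *Fix $z>0$, and let*
$$\mathsf q(z)=\frac{z}{\int_0^zh_\star},\qquad \mathsf m(z)=\frac{G(z)-z\Phi(-z)}{\int_0^zh_\star}.$$
*In the same limit, the vote learner with threshold $z$ has $\mathbb E\mathcal Q_n\sim\mathsf q(z)\,dL$ and $\mathbb E\mathcal M_n\sim\mathsf m(z)\,dL$. Any learner with $\sup_\beta\mathbb E\mathcal Q_n\le(\mathsf q(z)+o(1))\,dL$ has $\sup_\beta\mathbb E\mathcal M_n\ge(\mathsf m(z)-o(1))\,dL$.*

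The table gives rounded numerical values of the three constants. They play no role in the proofs.

| $\Delta$ | Myopic Adatron, $C_2^\circ$ | Optimal Adatron, $C_2$ | All learners, $C_\star$ |
|---|---|---|---|
| 0.1 | 0.87 | 0.79 | 0.23 |
| 0.2 | 2.12 | 1.47 | 0.43 |
| 0.4 | 18.8 | 2.78 | 0.79 |

## Conclusions

Both scheduling problems for Adatron reduce to a search over one scalar, and their solutions are threshold rules. At long horizons the optimal cumulative cost is governed by the ratio (4). Replacing the Adatron gain by the entropy of the label turns the same ratio into the minimax constant over all learners.

### Limitations and perspectives

The data are Gaussian and the labels noiseless. Theorem 4.2 takes $d\to\infty$ before $T\to\infty$. Theorem 4.3 needs no order of limits, but it does not give the optimum over all learners at a fixed ratio $n/d$. The vote learner uses volumes of version spaces, and we make no claim about its running time.

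## Appendix A. Derivation of the dynamics

**Lemma A.1.** *For $\theta\in(0,\pi/2]$ and $u>0$ we have $g(\theta,u)>0$. Let $\psi>0$ and $c\in\{0,1\}$. The function $u\mapsto c\,\alpha(\theta,u)+\psi g(\theta,u)$ starts at $c/2$. If $\theta<\pi/2$, it increases strictly on a possibly empty initial interval and then decreases strictly to $0$. If $\theta=\pi/2$, it increases strictly. In particular, its level sets are finite.*

*Proof.* At $\theta=\pi/2$ we have $\alpha=1/2$ and $g=\eta uG(0)$. Otherwise put $z=u\cot\theta$. The function
$$r(z)=\frac{z\Phi(-z)}{G(z)}=\int_0^\infty e^{-s-s^2/(2z^2)}\,ds$$
increases strictly from $0$ to $1$. Hence $h_\eta=\eta zG\,(1-\eta r/2)>0$. Also,
$$h_\eta'(z)=\eta G(z)\big[1-(1-\eta/2)z^2-\eta r(z)\big].$$
So the derivative of $c\,\Phi(-z)+\psi\tan\theta\,h_\eta(z)$ is $G(z)$ times a strictly decreasing function. The function itself is positive and tends to $0$, which gives the claim. ∎

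**Proof of Proposition 2.1.** On compact subsets of $(0,\pi)$, the functions $\alpha$ and $g$ are Lipschitz in $\theta$, with constants polynomial in $u$. The right-hand sides of (1) are therefore Lipschitz there, uniformly in the control. From $0\le g\le\tan\theta\max h_\eta$ we get $\sin\theta_t\ge e^{-T\max h_\eta}$. Thus (1) has a unique solution, which stays in a fixed interval $[\theta_{\min},\pi/2]$.

Consider one round, with current angle $\theta$ and $\rho=\cos\theta$. Let $\tilde x=\sqrt d\,x$, and let $u,u^*$ be its components along $w$ and $\beta$. A query on a misclassified sample changes $\rho$ into
$$\frac{\rho-\eta uu^*/d}{\sqrt{1-2\eta u^2/d+\eta^2u^2\|\tilde x\|^2/d^2}}=\rho-\frac\eta d\Big[uu^*+\Big(\frac\eta2-1\Big)\rho u^2\Big]+\mathrm{err}.$$
Here $\mathbb E\,\mathrm{err}^2=O(d^{-3})$. This follows from Taylor expansion and $\|\tilde x\|^2/d=1+O(d^{-1/2})$ in every $L^k$. On the exponentially unlikely event that the denominator is below $1/2$, use that cosines are bounded.

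Write $u^*=\rho u+Z\sin\theta$, with $Z$ standard normal and independent of $u$. For $u>0$, a mistake is the event $Z<-u\cot\theta$. It has probability $\alpha(\theta,u)$, and
$$\mathbb E[-uu^*\mathbb 1_{\rm mistake}\mid u]=u\sin\theta\;G(u\cot\theta)-\rho u^2\alpha(\theta,u).$$
The case $u<0$ is symmetric. With $p$ the symmetrized policy of the round, the increment of $\rho$ has conditional mean $d^{-1}\sin\theta\,\mathbb E[pg]+O(d^{-3/2})$ and conditional variance $O(d^{-2})$. By Doob's inequality, the martingale part is $O_P(d^{-1/2})$ uniformly over the $Td$ rounds.

The sequence $\cos\theta_{i/d}$ from (1) obeys the same recursion, with the same functions $p$, no martingale part, and errors $O(d^{-2})$. The initial cosines differ by $O_P(d^{-1/2})$. Apply the discrete Gronwall lemma until the true angle leaves $[\theta_{\min}/2,3\pi/4]$. It bounds the difference by $O_P(d^{-1/2})$, so with probability tending to one there is no exit.

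Finally, $\mathcal Q_i$ and $\mathcal M_i$ have bounded increments with conditional means $\mathbb E[p]$ and $\mathbb E[(1-p)\alpha]$. Another application of Doob's inequality concludes. ∎

## Appendix B. Optimal controls

### B.1 Proof of Theorem 3.1

The map $\psi\mapsto\mathbb E(\psi g-1)_+$ is continuous, convex, zero at $0$ and unbounded. So $\psi_\lambda(\theta)$ is well defined, increasing in $\lambda$, and jointly continuous. Since $\psi_\lambda(\theta)\ge\cot\theta/\max h_\eta$, it is not integrable at $0$, and $\vartheta_\lambda$ exists.

*Lower bound.* For any control, $p(\psi_\lambda g-1)\le(\psi_\lambda g-1)_+$. Taking expectations gives $-\psi_\lambda(\theta_t)\dot\theta_t\le\dot Q_t+\lambda$. Hence
$$\int_{\theta_T}^{\pi/2}\psi_\lambda(\theta)\,d\theta\le Q_T+\lambda T.\tag{5}$$
By Lemma A.1, equality holds if and only if (2) holds almost everywhere. Within the budget, (5) yields $\theta_T\ge\vartheta_\lambda$ for every $\lambda$.

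*Attainment.* Under (2), the speed and the query rate are
$$v_\lambda(\theta)=\mathbb E\big[g\,\mathbb 1[\psi_\lambda g>1]\big]>0,\qquad k_\lambda(\theta)=\mathbb P(\psi_\lambda g>1)>0.$$
Both are jointly continuous, by Lemma A.1 and dominated convergence. Separation of variables shows that $\dot\theta=-v_\lambda(\theta)$ has a unique solution, continuous in $\lambda$. So $Q_T$ is continuous in $\lambda$.

As $\lambda\uparrow\infty$, we have $\psi_\lambda\ge\lambda/\mathbb Eg\to\infty$, so $k_\lambda\uparrow1$. As $\lambda\downarrow0$, the limit $\psi_0$ satisfies $\mathbb E(\psi_0g-1)_+=0$. The level sets of $g$ are null, so $k_\lambda\downarrow0$. By Dini's theorem both limits are uniform on $[\theta_{\min},\pi/2]$.

Some $\lambda$ therefore gives $Q_T=\gamma T$. For this $\lambda$, (5) is an equality and $\theta_T=\vartheta_\lambda$, which proves optimality and the formula for $\varepsilon^\star$. Any other optimal control also gives equality in (5), so it is (2). For $t>0$ we have $\theta_t<\pi/2$, and the band structure is Lemma A.1 with $c=0$. ∎

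The theorem transfers to the hard constraint $\mathcal Q_n\le\gamma n$. By Proposition 2.1 and (5), any policy obeying it has final error at least $\varepsilon^\star-o_P(1)$. Conversely, run (2) and stop querying when the budget is spent. Since $Q_t<\gamma T$ for $t<T$, this does not happen before time $T-o_P(1)$, and the final error tends to $\varepsilon^\star$.

### B.2 The function $\mathcal K$

For $u>0$, $\alpha(\theta,u)$ increases strictly with $\theta$. For $\theta<\pi/2$ it is below $\Delta$ at large $u$. So $\ell$ is continuous and strictly increasing. As $\alpha\le1/2$,
$$\min(1,2\Delta)\,\theta/\pi\le\ell(\theta)\le\theta/\pi.\tag{6}$$

The map $\Lambda(\theta,\cdot)$ is concave, nonincreasing, and at most $\Delta-\psi\,\mathbb Eg$. Hence $\Psi_\vartheta(\theta)$ is well defined and jointly continuous, and $\Psi_\vartheta(\theta)\le\Delta/\mathbb Eg(\theta,U)$. By dominated convergence, $\mathcal K$ is continuous on $(0,\pi/2]$.

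**Lemma B.1.** *Uniformly in $T$ and $\vartheta$,*
$$\mathcal K(\vartheta)=T\ell(\vartheta)+C_\eta\ln(1/\vartheta)+O(1).$$
*In particular, $\mathcal K$ has a minimizer.*

*Proof.* Write $\delta=\tan\theta$, $F=F_{h_\eta}$ and $C=C_\eta$. Substituting $u=\delta z$ gives, uniformly for $c\in[0,2C]$,
$$\Lambda(\theta,c/\delta)=2\delta\int_0^\infty G(\delta z)\min\{\Phi(-z),\Delta-ch_\eta(z)\}\,dz=2G(0)\,\delta\,\big[F(c)+O(\delta^2)\big].\tag{7}$$
By concavity, $F(c)\ge F(0)(1-c/C)$ for $c\le C$, and the reverse inequality holds for $c\ge C$.

Take a large constant $k$, and then $\theta$ small. At $c=C+k\delta^2$, the quantity (7) is negative. At $c=C-k(\delta^2+\vartheta/\theta)$, if this number is positive, (7) is at least $\vartheta>\ell(\vartheta)$. So $\delta\Psi_\vartheta(\theta)$ lies between these two values of $c$. For $\theta$ bounded away from $0$, $\Psi_\vartheta$ is bounded. Altogether,
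$$\Psi_\vartheta(\theta)=C/\theta+O(1+\vartheta/\theta^2),$$
and integration over $(\vartheta,\pi/2]$ proves the lemma. ∎

### B.3 Proof of Theorem 4.1

For any selection function $p$ and any $\psi\ge0$, pointwise minimization gives
$$\mathbb E[\Delta p+(1-p)\alpha]-\psi\,\mathbb E[pg]\ \ge\ \Lambda(\theta,\psi).\tag{8}$$
For $\psi>0$, equality holds exactly when $p=\mathbb 1[\alpha+\psi g>\Delta]$ almost everywhere.

*Lower bound.* Take any control and let $\vartheta=\theta_T$. While $\theta_t>\vartheta$, (8) gives $\dot R_t\ge\ell(\vartheta)-\Psi_\vartheta(\theta_t)\dot\theta_t$. While $\theta_t=\vartheta$, it gives $\dot R_t\ge\ell(\vartheta)$. Integrating,
$$R_T\ge\mathcal K(\theta_T)\ge\min\mathcal K.\tag{9}$$

*The rule (3) arrives in time.* Let $\vartheta$ minimize $\mathcal K$. For $\theta>\vartheta$, let $v(\theta)=\mathbb E[pg]$ be the speed of (3). It is continuous. It is also positive, since otherwise $\Lambda(\theta,\Psi_\vartheta)=\mathbb E\alpha\ge\ell(\theta)>\ell(\vartheta)$. The rule reaches $\vartheta$ at time
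$$\tau=\int_\vartheta^{\pi/2}\frac{d\theta}{v(\theta)}\in[0,\infty].$$
Insert this rule in (8) with $\psi=\Psi_{\vartheta'}(\theta)$. For $\theta>\max(\vartheta,\vartheta')$ we obtain
$$\Psi_{\vartheta'}(\theta)-\Psi_\vartheta(\theta)\le\frac{\ell(\vartheta)-\ell(\vartheta')}{v(\theta)}.\tag{10}$$
For $\vartheta'>\vartheta$, (10) and $\Psi_\vartheta\ge0$ give
$$0\le\mathcal K(\vartheta')-\mathcal K(\vartheta)\le\big(\ell(\vartheta')-\ell(\vartheta)\big)\Big(T-\int_{\vartheta'}^{\pi/2}\frac{d\theta}{v(\theta)}\Big).$$
Letting $\vartheta'\downarrow\vartheta$ shows that $\tau\le T$. If $\vartheta=\pi/2$, then $\tau=0$ and this is trivial.

*It does not arrive early if $\Delta<1/2$.* The myopic speed $v^\circ(\theta)=\mathbb E[g\,\mathbb 1[\alpha>\Delta]]$ is then continuous and positive on $(0,\pi/2]$. Let $\vartheta'<\theta\le\vartheta$. Inserting the myopic rule in (8) gives
$$\Psi_{\vartheta'}(\theta)\le\frac{\ell(\theta)-\ell(\vartheta')}{v^\circ(\theta)}\le\frac{\ell(\vartheta)-\ell(\vartheta')}{v^\circ(\theta)}.$$
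Together with (10),
$$0\le\mathcal K(\vartheta')-\mathcal K(\vartheta)\le\big(\ell(\vartheta)-\ell(\vartheta')\big)\Big(\tau-T+\int_{\vartheta'}^{\vartheta}\frac{d\theta}{v^\circ(\theta)}\Big).$$
Letting $\vartheta'\uparrow\vartheta$ shows that $\tau\ge T$.

*Conclusion.* Up to time $\tau$, the rule (3) gives equality in (8), so it costs $\tau\ell(\vartheta)+\int_\vartheta^{\pi/2}\Psi_\vartheta$. If $\Delta<1/2$, then $\tau=T$. If $\Delta\ge1/2$, making no further queries costs $\vartheta/\pi=\ell(\vartheta)$ per unit time. In both cases the total is $\mathcal K(\vartheta)$, so $R^\star=\min\mathcal K$.

Conversely, an optimal control gives equality throughout (9). Its endpoint minimizes $\mathcal K$, and it obeys (3) before reaching that endpoint. Afterwards $\dot\theta=0$, which forces $p=0$ because $g>0$.

Items 1 and 2 follow from Lemma A.1 with $c=1$, since $\alpha+\Psi_\vartheta g$ starts at $1/2$ and the selected set is nonempty. At the myopic threshold we have $\alpha=\Delta$ and $\Psi_\vartheta g>0$, so $b_t$ is strictly larger. ∎

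### B.4 Proof of Theorem 4.2

By (6) and Lemma B.1, $\min\mathcal K$ lies, up to $O(1)$, between the minima of two functions of the form $cT\vartheta+C_\eta\ln(1/\vartheta)$. Each of these minima is $C_\eta\ln T+O(1)$.

The myopic rule selects $u<z^\circ\tan\theta$, and $F_{h_\eta}(0)=G(z^\circ)$. The substitution used in (7) gives
$$\ell(\theta)=2G(0)G(z^\circ)\,\theta\,(1+O(\theta^2)),\qquad v^\circ(\theta)=2G(0)\Big(\int_0^{z^\circ}h_\eta\Big)\theta^2(1+O(\theta^2)).$$
Hence $\theta_T\asymp1/T$, and the cost is $\int_{\theta_T}^{\pi/2}\ell/v^\circ\,d\theta=C_\eta^\circ\ln T+O(1)$.

The number $C_\eta^\circ$ is the ratio in (4) for $S=(0,z^\circ)$. This set is not the minimizer, because $\Phi(-z)+C_\eta h_\eta(z)>\Delta$ in a neighborhood of $z^\circ$. Thus $C_\eta^\circ>C_\eta$.

As $\Delta\uparrow1/2$, we have $z^\circ\sim\sqrt{2\pi}\,(1/2-\Delta)$ and $\int_0^{z^\circ}h_\eta\sim\eta G(0)(z^\circ)^2/2$, which gives the stated divergence. Any fixed $S$ in (4) bounds $C_\eta$. ∎

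## Appendix C. The minimax cost

Assume $d\ge3$ and $L\ge1$. Constants $c$ may change from line to line and depend only on $\Delta$. Constants $c_\epsilon$ may also depend on $\epsilon$. We use three published facts.

**(F1) Cell counting** (Cover, 1965). For $n\ge d$, any $n$ hyperplanes through the origin cut $\mathbb R^d$ into at most $(en/d)^d$ cells.

**(F2) Brunn–Minkowski on the sphere.** Let $\sigma$ be the uniform probability on $S^{d-1}$, let $t\in(0,1)$, and let $B,B',Z$ be Borel sets. Suppose $Z$ contains every point lying a fraction $t$ of the way along a minimizing geodesic from $B$ to $B'$. Then $\sigma(Z)\ge\sigma(B)^{1-t}\sigma(B')^t$. This is the Prékopa–Leindler inequality for nonnegative Ricci curvature (Cordero-Erausquin, McCann and Schmuckenschläger, 2001), applied to indicators.

**(F3) Normal comparison** (Li and Shao, 2002, Theorem 2.1). Consider two centered Gaussian vectors with unit variances and correlations $\cos\theta_{jl}$ and $\cos\theta'_{jl}$, with all angles in $[0,\pi]$. Their probabilities of any given orthant differ by at most $\frac1{2\pi}\sum_{j<l}|\theta_{jl}-\theta'_{jl}|$.

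### C.1 Geometry of a version space

Let $K$ be the sphere or a nonempty finite intersection of open hemispheres, and let $\mu$ be the uniform probability on $K$. For independent $b,b'\sim\mu$, define
$$A=\angle(b,b')/\pi,\qquad D=\mathbb EA,\qquad a(b)=\mathbb E_{b'}A,\qquad \tilde A=A-a(b)-a(b')+D,$$
$$W=\mathbb E\tilde A^2,\qquad \Gamma=\mathbb E|A-D|.$$
Let $Y_x(b)=\operatorname{sign}\langle b,x\rangle$ and $s(x)=\mu(Y_x=1)$. For Gaussian $x$ we have $\mathbb E_x[Y_x(b)Y_x(b')]=1-2A$. Centering in $b$ and $b'$ turns this kernel into $-2\tilde A$. Consequently, for independent Gaussian $x,x'$,
$$\mathbb E_x\operatorname{Var}_\mu Y_x=4\,\mathbb E_x[s(1-s)]=2D,\qquad \mathbb E_{x,x'}\operatorname{Cov}_\mu(Y_x,Y_{x'})^2=4W.\tag{11}$$
In particular $D\le1/2$.

**Lemma C.1.** *We have $\sigma(K)\le2(2\pi D)^{d-1}$ and $\mathbb EA^4\le cD^4$.*

*Proof.* Choose $b_0$ with $\mathbb E\angle(b,b_0)\le\pi D$. By Markov's inequality, half of $\mu$ lies within angle $2\pi D$ of $b_0$. A cap of angular radius $r$ has measure at most $r^{d-1}$. This proves the first bound.

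For the second we follow Borell's (1974) argument. Let $r=4\pi D$ and $B=K\cap\{\angle(\cdot,b_0)\le r\}$, so that $\mu(B)\ge3/4$. For $k>3$, let $B'=K\cap\{\angle(\cdot,b_0)>kr\}$ and $t=2/(k-1)$.

A point a fraction $t$ of the way from $B$ to $B'$ lies in $K$, by convexity. Its distance from its starting point exceeds $t(k-1)r=2r$, so it is not in $B$. Fact (F2) gives $1/4\ge(3/4)^{1-t}\mu(B')^t$, whence $\mu(B')\le3^{-(k-1)/2}$. Integrating this tail and using the triangle inequality proves the claim. ∎

The next lemma says that if $\tilde A$ is small, then almost all pairs in $K$ are at nearly the same angle.

**Lemma C.2.** *We have $\Gamma\le c\,(D^{1/2}W^{1/4}+D^2)$ and $D^4\le c\,d\,W$.*

*Proof.* Primes denote evaluation at $b'$. Put $f=a-D/2$, so that $A=f+f'+\tilde A$. Let
$$\zeta=\operatorname{sign}(a-D)-\mathbb E\operatorname{sign}(a-D).$$
Then $|\zeta|\le2$, $\mathbb E\zeta=0$ and $\mathbb E[\zeta f]=\mathbb E|a-D|$.

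We estimate $\mathbb E[\zeta\zeta'A^2]$ in two ways. First, $\mathbb E[\zeta\zeta'\|b-b'\|^2]=-2\|\mathbb E[\zeta b]\|^2\le0$. Since $\|b-b'\|^2=2-2\cos\pi A$, we also have $\big|A^2-\|b-b'\|^2/\pi^2\big|\le A^4$. Therefore
$$\mathbb E[\zeta\zeta'A^2]\le4\,\mathbb EA^4\le cD^4.$$

Second, $A^2=(f+f')^2+\tilde A(2A-\tilde A)$, and $\mathbb E[\zeta\zeta'(f+f')^2]=2(\mathbb E[\zeta f])^2$. Double centering is an orthogonal projection in $L^2(\mu\otimes\mu)$, so $\sqrt W\le\|A\|_2\le cD$ by Lemma C.1. The Cauchy–Schwarz inequality gives
$$\mathbb E[\zeta\zeta'A^2]\ge2(\mathbb E|a-D|)^2-cD\sqrt W.$$

Combining the two estimates, $\mathbb E|a-D|\le c(D^{1/2}W^{1/4}+D^2)$. The first claim follows from $\Gamma\le2\,\mathbb E|a-D|+\sqrt W$ and $\sqrt W\le cD^{1/2}W^{1/4}$.

For the second claim, note that $1-2A=\frac2\pi\arcsin\langle b,b'\rangle$. The Taylor coefficients of $\arcsin$ are nonnegative, and each $\langle b,b'\rangle^k$ is a positive semidefinite kernel. After centering, $-2\tilde A$ therefore dominates $\frac2\pi\langle b-\mathbb Eb,\,b'-\mathbb Eb\rangle$ in the semidefinite order. Let $\Sigma$ be the covariance matrix of $b$. Comparing Hilbert–Schmidt norms,
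$$\pi\sqrt W\ge\|\Sigma\|_F\ge\frac{\operatorname{tr}\Sigma}{\sqrt d}=\frac{\mathbb E[1-\cos\pi A]}{\sqrt d}\ge\frac{2D^2}{\sqrt d}.\qquad∎$$

Now define
$$\varphi(s)=\min\{s,\ 1-s,\ \Delta-C_\star\mathsf H(s)\}.$$
The definition of $C_\star$ says that $\int_{\mathbb R}\varphi(\Phi(z))\,dz=0$.

**Lemma C.3.** *For every $\epsilon>0$,*
$$|\mathbb E_x\varphi(s(x))|\le\epsilon D+c_\epsilon(\Gamma+D^2).$$

*Proof.* For a continuous function $\chi$ on $[0,1]$, let
$$\langle\chi\rangle=\frac{\int_{\mathbb R}\Phi(z)\Phi(-z)\,\chi(\Phi(z))\,dz}{\int_{\mathbb R}\Phi(z)\Phi(-z)\,dz}.$$
We first show that, for each integer $k\ge0$,
$$\big|\mathbb E_x[s^{k+1}(1-s)]-\langle s^k\rangle D/2\big|\le c_k(\Gamma+D^2).\tag{12}$$
This is trivial if $D>1/4$, so assume $D\le1/4$.

Draw $b^1,\dots,b^{k+2}$ independently from $\mu$. Then $\mathbb E_x[s^{k+1}(1-s)]$ is the probability that $\langle b^j,x\rangle>0$ for $j\le k+1$ and $\langle b^{k+2},x\rangle<0$. Given the $b^j$, this is a Gaussian orthant probability. By (F3), replacing every pairwise angle by $\pi D$ changes its expectation by at most $c_k\Gamma$.

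A Gaussian vector with all correlations equal to $\rho=\cos\pi D$ has coordinates $\sqrt\rho\,Z+\sqrt{1-\rho}\,Z_j$, with $Z$ and the $Z_j$ independent standard normals. Put $t=\sqrt{(1-\rho)/\rho}\asymp D$. Conditioning on $Z$, its orthant probability is
$$t\int_{\mathbb R}G(tz)\,\Phi(z)^{k+1}\Phi(-z)\,dz=tG(0)\int_{\mathbb R}\Phi(z)^{k+1}\Phi(-z)\,dz+O_k(D^3).$$
For $k=0$ the left side is exactly $D/2$. Comparing with that case gives (12).

Near $0$ and $1$ we have $\varphi(s)=\min(s,1-s)$. So $\varphi(s)=s(1-s)\chi(s)$ for a continuous $\chi$, and $\langle\chi\rangle=0$. Choose a polynomial $P$ with $\|P-\chi\|_\infty\le\epsilon$. Then $|\langle P\rangle|\le\epsilon$. By (11), replacing $\chi$ by $P$ changes $\mathbb E_x\varphi$ by at most $\epsilon D/2$. Applying (12) to each monomial of $P$ finishes the proof. ∎

### C.2 Evolution of the version space

Let $\beta$ be uniform on the sphere, and fix a learner. Let $\mathcal F_i$ contain the samples, private randomness and queried labels of the first $i$ rounds. The learner's decisions depend only on such observations, so the law of $\beta$ given $\mathcal F_i$ is uniform on $K_i$. Write $D_i,W_i,\Gamma_i$ for the quantities of App. C.1 attached to $K_i$. From now on, $p_i$ denotes the probability of a query given $\mathcal F_{i-1}$ and $x_i$. Set
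$$S=\sum_{i=0}^{n-1}\mathbb ED_i,\qquad I=\mathbb E\ln\frac1{\sigma(K_n)}.$$
A query multiplies $\sigma(K_{i-1})$ by $s_i$ with probability $s_i$, and by $1-s_i$ otherwise. Hence
$$I=\sum_{i=1}^n\mathbb E[p_i\,\mathsf H(s_i)].\tag{13}$$

The set $K_n$ contains the cell of $\beta$ in the arrangement of all $n$ samples. Given the samples, the mean of $\ln(1/\sigma(\text{cell}))$ is the entropy of that cell. Fact (F1) and Lemma C.1 therefore give
$$(d-1)\,\mathbb E\ln\frac1{2\pi D_n}-\ln2\ \le\ I\ \le\ d(L+1).\tag{14}$$
In particular, $\mathbb E\ln(1/D_n)\le cL$.

Call the learner *exploring* if $p_i\ge4\xi s_i(1-s_i)$ in every round.

**Lemma C.4.** *For an exploring learner, $\mathbb ED_n\le S/n$, and for every $\epsilon>0$,*
$$\Big|\sum_{i=1}^n\mathbb E\varphi(s_i)\Big|\le\epsilon S+c_\epsilon\,\xi\,dL.$$

*Proof.* The variable $Y_x$ takes two values. Revealing it thus lowers the posterior variance of $Y_{x'}$, on average, by exactly $\operatorname{Cov}(Y_x,Y_{x'})^2/\operatorname{Var}Y_x$. An exploring learner reveals it with probability at least $\xi\operatorname{Var}Y_x$. Averaging over $x,x'$ and using (11),
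$$\mathbb E[D_{i+1}\mid\mathcal F_i]\le D_i-2\xi W_i.\tag{15}$$
So $\mathbb ED_i$ is nonincreasing, which gives $\mathbb ED_n\le S/n$.

Summing (15) gives $\sum_i\mathbb EW_i\le1/(4\xi)$. By Jensen's inequality, (15) also implies
$$\mathbb E[\ln D_{i+1}\mid\mathcal F_i]\le\ln D_i-2\xi W_i/D_i.$$
Summing this and using (14) gives $\sum_i\mathbb E[W_i/D_i]\le cL/\xi$. All these sums run over $0\le i<n$.

Hölder's inequality and the second part of Lemma C.2 now yield
$$\sum_i\mathbb E\big[D_i^{1/2}W_i^{1/4}\big]\le S^{3/4}\Big(\frac{cL}{\xi}\Big)^{1/4},\qquad \sum_i\mathbb ED_i^2\le S^{2/3}\Big(\sum_i\mathbb ED_i^4\Big)^{1/3}\le S^{2/3}\Big(\frac{cd}{\xi}\Big)^{1/3}.$$
Sum Lemma C.3 over the rounds, with $\epsilon/2$ in place of $\epsilon$, and bound $\Gamma_i$ by Lemma C.2. Young's inequality then gives the bound $\epsilon S+c_\epsilon(L+d)/\xi$. Finally, $(L+d)/\xi\le2\xi\,dL$ by the choice of $\xi$. ∎

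### C.3 Proof of Theorem 4.3

Let $X=\mathbb E[\mathcal M_n+\Delta\mathcal Q_n]$ under the uniform prior. Given $\mathcal F_{i-1}$ and $x_i$, the expected cost of round $i$ is at least
$$p_i\Delta+(1-p_i)\min(s_i,1-s_i),\tag{16}$$
with equality for majority predictions. This is at least $\min(4\Delta,1)\,s_i(1-s_i)$. By (11),
$$S\le cX.\tag{17}$$
Subtracting $C_\star p_i\mathsf H(s_i)$ from (16) leaves
$$p_i\big(\Delta-C_\star\mathsf H(s_i)\big)+(1-p_i)\min(s_i,1-s_i)\ \ge\ \varphi(s_i).\tag{18}$$

*Upper bound.* The vote learner is exploring. Its threshold condition is equivalent to $\Delta-C_\star\mathsf H(s_i)<\min(s_i,1-s_i)$. When this holds, (18) is an equality. When it fails, the left side of (18) is at most $\varphi(s_i)+4\xi\Delta\,s_i(1-s_i)$. Summing, and using (11) and (13),
$$X\le C_\star I+\sum_i\mathbb E\varphi(s_i)+2\xi\Delta S.$$
By (14), (17) and Lemma C.4,
$$X\le C_\star d(L+1)+c(\epsilon+\xi)X+c_\epsilon\,\xi\,dL.$$
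Let $\min(d,L)\to\infty$, so that $\xi\to0$, and then let $\epsilon\to0$. We obtain $X\le(C_\star+o(1))\,dL$. The vote learner commutes with rotations, so its expected cost is the same for every $\beta$.

*Lower bound.* Take any learner, with cost $X_0$. Build an exploring learner that runs it as a subroutine. Whenever the subroutine predicts, the new learner instead queries with probability $4\xi s_i(1-s_i)$. Here $s_i$ refers to the new learner's version space, and the additional labels are withheld from the subroutine.

This adds no mistakes, and at most $2\xi S$ queries in expectation. By (17), the new cost $X$ satisfies $X\le X_0+c\xi X$. It therefore suffices to bound $X$ from below, and we may assume $X\le2C_\star dL$.

Then $S\le c\,dL$, and Lemma C.4 gives $\mathbb ED_n\le cLe^{-L}$. By (14) and Jensen's inequality,
$$I\ge(d-1)(L-\ln L-c)-\ln2=(1-o(1))\,dL.$$
Summing (18), and using (13) and Lemma C.4,
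$$X\ge C_\star I+\sum_i\mathbb E\varphi(s_i)\ge\big(C_\star-c\epsilon-o(1)\big)\,dL.$$
Since $\epsilon$ is arbitrary, the lower bound follows. All error terms are uniform over learners.

*Comparison with Adatron.* Maximizing over the value of $\eta z$ gives $h_\eta(z)\le\frac12k^2\,\Phi(-z)$, where $k=G(z)/\Phi(-z)$. For a standard normal $Z$ we have $k=\mathbb E[Z\mid Z>z]$. Jensen's inequality gives
$$e^{k^2}\le\mathbb E[e^{kZ}\mid Z>z]\le e^{k^2/2}/\Phi(-z).$$
Hence $h_\eta(z)\le\Phi(-z)\ln(1/\Phi(-z))<h_\star(z)$. Inserting the minimizing set for $h_\eta$ into (4) shows that $C_\star<C_\eta$. ∎

### C.4 Proof of Corollary 4.4

Since $h_\star$ is strictly decreasing, $\mathsf q(z)h_\star(z)<1$. Choose
$$\Delta=\frac{\Phi(-z)+\mathsf m(z)h_\star(z)}{1-\mathsf q(z)h_\star(z)},\qquad C=\Delta\,\mathsf q(z)+\mathsf m(z).$$
Then $\Phi(-z)+Ch_\star(z)=\Delta$, and consequently $F_{h_\star}(C)=0$. So $C_\star(\Delta)=C$ and $z_\star(\Delta)=z$. The lower bound of Theorem 4.3 at this $\Delta$ is the second assertion.

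For the first, let $\bar Q$ and $\bar M$ be the expected counts of the vote learner with threshold $z$, divided by $dL$. By Theorem 4.3, for each fixed $\Delta'>0$,
$$\bar M+\Delta\bar Q=C_\star(\Delta)+o(1),\qquad \bar M+\Delta'\bar Q\ge C_\star(\Delta')-o(1).$$
By (4), $C_\star(\Delta')-C_\star(\Delta)\ge(\Delta'-\Delta)\,\mathsf q(z_\star(\Delta'))$. Therefore
$$(\Delta'-\Delta)\big(\bar Q-\mathsf q(z_\star(\Delta'))\big)\ge-o(1).$$
The function $C_\star$ is concave, hence continuous. So is $z_\star$, which is the unique root of $\Phi(-z)+C_\star h_\star(z)=\Delta$. Letting $\Delta'\to\Delta$ from each side gives $\bar Q\to\mathsf q(z)$, and then $\bar M\to\mathsf m(z)$. ∎
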